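\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sponsored Conversations and the Price of\\ Auctioning Them One Question at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conversational assistant can ask several follow-up questions before it shows an ad, and each of them can be sponsored. The simplest design is modular: every question, and then the ad slot, is sold in a separate auction that sees only its own bids. Bhawalkar, Psomas and Wang showed that three natural modular designs have unbounded Price of Anarchy, already with one question. How good is the \emph{best} modular design? And what happens as the conversation gets longer?

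We give an exact answer for universally truthful question auctions followed by a truthful ad auction with no reserve. The auctions may share public randomness but never pay advertisers, the set of candidate questions can be arbitrarily large, and the user may leave. With $n$ advertisers and $T$ rounds, the infimum of the Price of Anarchy is
\[
H_{n,T}=\sum_{1\le s_1\le\dots\le s_T\le n}\frac{1}{s_1s_2\cdots s_T}.
\]
This is $(1+o(1))(\ln n)^T/T!$ for fixed $T$, so every round costs another logarithmic factor. Once $T\ge(1+\varepsilon)\ln n$ it is $(1-o(1))n$, which is the guarantee of handing the conversation to a random advertiser. For fixed $T$, the order $\log^T n$ remains optimal among auctions that are only truthful in expectation. It also remains optimal for users who never leave, provided that the ad auction does not use the shared randomness.
\end{abstract}

\section{Introduction}

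Conversational assistants learn what a user wants by asking. The choice of question affects which ad is eventually shown, so advertisers are willing to pay to influence it. Bhawalkar, Psomas and Wang~\cite{BPW} introduced a model of these \emph{sponsored questions} and compared two ways to sell them. An end-to-end VCG mechanism, which chooses the question and the ad together, is truthful and efficient. A modular mechanism, which runs one auction for the question and another for the ad, is easier to build. However, its Price of Anarchy is unbounded when the question is sold with VCG, first-price or all-pay rules and the ad with a second-price auction.

Their paper leaves open whether some other modular design is strategically simple and has good welfare, and it names conversations with several rounds as a next step. We address the two problems together. The difficulty is that an advertiser's value for a question is its future \emph{utility}. Money collected in a later auction is invisible to all earlier ones. In a longer conversation, the question auctions themselves become a source of this distortion.

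\begin{example}[A weekend trip]\label{ex:trip}
A user needs a hotel, a flight or insurance, each with probability $1/3$. Advertisers $1$, $2$ and $3$ sell these products and have base values $30$, $27$ and $6$. In round 1 the assistant can offer help with bookings or with paperwork. After ``bookings'' it can ask whether the user needs a hotel, or whether they need a flight. After ``paperwork'' it can ask about insurance. A user who answers ``no'' leaves. The three follow-ups are thus worth $10$, $9$ and $2$, each to a single advertiser, and a second-price ad auction never charges anything.

Now run VCG in each round. After ``bookings,'' advertiser $1$ wins and pays $9$. It therefore bids only $1$ in round 1, and loses to advertiser $3$. The welfare is $2$ instead of $10$.
\end{example}

\subsection{Our contributions}

We extend the model of~\cite{BPW} to $T$ rounds, in which the available questions may depend on the dialogue so far and the user may leave. We take strategic simplicity to mean that each auction is truthful on its own. We take modularity to mean that each auction sees only its own bids and a public random seed. Payments are nonnegative, and the ad auction has no reserve. Our main result determines the best mechanism of this kind whose question auctions are universally truthful, that is, lotteries over deterministic truthful auctions.

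\begin{theorem}[Main result]\label{thm:main}
For all $n,T\ge1$, the infimum of the Price of Anarchy over universally truthful modular mechanisms, as defined in Section~\ref{sec:prelim}, is exactly
\[
H_{n,T}=\sum_{1\le s_1\le\dots\le s_T\le n}\frac{1}{s_1s_2\cdots s_T}.
\]
The lower bound holds even for the equilibrium in which everyone bids truthfully.
\end{theorem}

For $T=1$ this is the harmonic number $H_n$. For $n=100$ and $T=1,\dots,5$ it is about $5.2$, $14.3$, $27.9$, $43.9$ and $59.4$. A ratio of $n$ is trivial: let a uniformly random advertiser choose all the questions and take the slot for free. The formula has a sharp threshold at $T=\ln n$, above which this trivial rule is asymptotically optimal (Proposition~\ref{prop:H}). End-to-end VCG, in contrast, is efficient for every $T$.

The upper bound (Section~\ref{sec:upper}) comes from a simple mechanism. Before the conversation, the platform publishes a random increasing chain of shortlists of advertisers. It then runs VCG in each round among the advertisers on the current shortlist.

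The lower bound (Section~\ref{sec:lower}) is our main technical contribution. We construct convex sets $P_0,\dots,P_T$ of value vectors, where the largest total value in $P_t$ is $H_{n,t}$. Their key property is that any weighted VCG auction over $P_t$ leaves the advertisers with a \emph{utility} vector in $P_{t-1}$. Utilities in one round are values in the round before it. So a line of questioning worth $H_{n,T}$ attracts total bids of at most about $1$ in the first round. Roberts' theorem and a random labeling of the questions extend this argument to all universally truthful auctions.

Finally, we show that the compounding of losses is robust (Section~\ref{sec:robust}). In these variants we do not determine the exact ratio.
\begin{itemize}
\item If the auctions are only truthful in expectation, the optimal ratio is still $\Theta(\log^T n)$ for fixed $T$, and it is $(1-o(1))n$ for $T\ge2.4\ln n$.
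\item If, in addition, the user never leaves and the auctions share no randomness, as in~\cite{BPW}, it is $\Theta(\log^T n)$ for fixed $T$, and $n^{\Omega(1)}$ after $O(\log n)$ rounds.
\item In the setting of Theorem~\ref{thm:main} with fixed $T$, just $n^2$ candidate questions per round force a ratio of $(\log n)^{T-o(1)}$.
\end{itemize}

\subsection{Related Work}

The closest work is~\cite{BPW}, whose notion of equilibrium we adopt. It analyzes specific mechanisms with one question, while we optimize over a class of mechanisms for every number of rounds. Other work on conversational advertising studies token auctions~\cite{DMPXZ} and the timing of an ad~\cite{BMP}. The token-level mechanism of Liu et al.~\cite{LZYYQ} carries reported values from one step to the next. The same is true of efficient dynamic mechanisms~\cite{CPS,BV}, which plan over the entire future. These mechanisms are not modular in our sense. Sequential auctions of separate items are studied in~\cite{PST,FLS,ST}; there, each round sells a private good in a given format.

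Since payments are invisible to earlier rounds, our problem is related to money burning. Hartline and Roughgarden~\cite{HR} showed that the utility left to bidders by a truthful auction can be a logarithmic factor below the optimal welfare, with exponential values as the hard case. We build on this use of the exponential distribution. Fotakis et al.~\cite{FTTZ} obtain a guarantee logarithmic in the number of outcomes. Ezra~\cite{Ezra} obtains the tight factor $H_n$ for arbitrary nonnegative valuations over finitely many outcomes; see the account in~\cite{GLT}. We claim no novelty for this single-auction guarantee, and applying it in each round gives the bound $H_n^T$. What is new here is the nesting that improves $H_n^T$ to $H_{n,T}$, and the lower bounds across rounds. The numbers $H_{n,T}$ are known as Roman harmonic numbers~\cite{Roman}.

\section{Preliminaries}\label{sec:prelim}

A platform has one ad slot and $n$ advertisers with quasilinear utilities. The user's state $\theta$ is drawn from a known distribution on a finite set. Advertiser $i$ has a base value $v_i\ge0$ and a conversion rate $\alpha_i(\theta)\ge0$.

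The conversation has $T$ rounds. A \emph{history} $h$ lists the questions asked and the signals observed so far. At a history with fewer than $T$ questions there is a finite \emph{menu} of questions, labeled $1,\dots,k(h)$, and one of them is asked. Question $\ell$ produces a public signal, drawn from a distribution $Q_{h,\ell}(\cdot\mid\theta)$ on a finite set. Some signals may mean that the user leaves, in which case no ad is shown. The user is \emph{patient} if there are no such signals. After $T$ questions, the \emph{effective value} of advertiser $i$ for the slot is $w_i=v_i\,E[\alpha_i(\theta)\mid h]$. The instances of~\cite{BPW} are those with $T=1$ and a patient user.

We write $\OPT$ for the largest expectation of $\max_iw_i$ over adaptive policies for asking questions, counting $0$ when the user leaves. We write $\OPT(h)$ for the same quantity starting from $h$. VCG over policies attains $\OPT$ in dominant strategies.

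\paragraph{Auctions.}
A \emph{question auction} takes a bid $b_{i,\ell}\ge0$ from each advertiser for each label. It selects a label, possibly at random, and charges payments. An \emph{ad auction} takes one effective bid from each advertiser and allocates the slot. An auction is \emph{truthful} if bidding one's values maximizes expected utility whatever the others bid, payments are nonnegative, and an advertiser whose bids are all zero pays nothing. It is \emph{universally truthful} if it is a lottery over deterministic truthful auctions. An ad auction has \emph{no reserve} if, whenever exactly one bid is positive, that bidder wins with probability one. All rules are measurable.

We use the standard envelope formula~\cite{Myerson,Rochet}. Fix the other bids, let advertiser $i$ have values $a+sc$ for a scalar $s$, and let $\bar c(s)$ be the expectation of $c$ at the selected outcome. In a truthful auction, $\bar c$ is nondecreasing and the utility of $i$ satisfies
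\begin{equation}\label{eq:env}
u_i(s_1)-u_i(s_0)=\int_{s_0}^{s_1}\bar c(s)\,ds .
\end{equation}
In particular, an advertiser who bids the same amount on every question pays nothing. Neither does a lone positive bidder in an ad auction with no reserve.

\paragraph{Modular mechanisms.}
A \emph{truthful modular mechanism} $\M$ knows $n$ and $T$, but not the instance. The timing is as follows:
\begin{enumerate}
\item The platform draws a seed and publishes it.
\item In each round it runs a truthful question auction. The auction may depend on the seed, the round and the size of the menu, and may flip fresh coins.
\item If the user has not left, it runs a truthful ad auction with no reserve. This auction may also depend on the seed.
\end{enumerate}
We call $\M$ \emph{universally truthful} if its question auctions are.

\paragraph{Equilibria.}
As in~\cite{BPW}, we study the complete-information game in normal form: a strategy specifies bids for every seed and history. Fix a seed, and define two vectors in $\R^n_+$ by backward induction. The vector $R(h,\ell)$ is the expectation of $u(h')$ over the history $h'$ that follows question $\ell$, counting $0$ if the user leaves. The vector $u(h)$ lists the expected utilities of the auction at $h$ under truthful bidding, where the values are $R(h,\cdot)$ in a question auction and $w$ in the ad auction. We call $R(h,\ell)$ the \emph{bid vector} of the question.

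By backward induction, bidding these values is a Nash equilibrium. We call it the \emph{truthful equilibrium} and write $\SW$ for its expected welfare. Let $\rho(\M)$ be the supremum of $\OPT/\SW$ over instances. The \emph{Price of Anarchy} is the same supremum for the worst Nash equilibrium, pure or mixed, so it is at least $\rho(\M)$.

\paragraph{Notation.}
Throughout, $X_1,\dots,X_n$ are independent exponential variables with mean one. We write $e_i$ for a unit vector and $\one_A$ for the indicator vector of a set. Distances between vectors are in $\ell_\infty$. We set $H_{n,0}=1$, and note that $H_{n,T}\le H_n^T\le(1+\ln n)^T$.

\begin{proposition}\label{prop:H}
We have $H_{n,T}=E[\max_iX_i^T]/T!$. As $n\to\infty$, $H_{n,T}=(1+o(1))(\ln n)^T/T!$ for fixed $T$. For fixed $\varepsilon>0$, $H_{n,T}/n$ tends to $0$ if $T\le(1-\varepsilon)\ln n$, and to $1$ if $T\ge(1+\varepsilon)\ln n$.
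\end{proposition}

\begin{proof}
By memorylessness, $M_n=\max_iX_i$ is distributed as $\sum_{s\le n}X_s/s$. Expanding the $T$-th power of this sum and using $E[X_s^a]=a!$ gives the identity. The sum has mean $H_n$, and each of its central moments is bounded in $n$, which gives the estimate for fixed $T$. Finally, $x^Te^{-x}/T!$ is the density of a sum $\Gamma$ of $T+1$ independent exponentials. By symmetry, $H_{n,T}=n\Pr[\Gamma>M_{n-1}]$, with $\Gamma$ independent of $M_{n-1}$. Chebyshev's inequality gives the threshold.
\end{proof}

\section{An Optimal Modular Mechanism: VCG on Nested Shortlists}\label{sec:upper}

For nonempty sets of advertisers $A\subseteq S$, let
\[
\pi(A\mid S)=\frac{1}{|A|\binom{|S|}{|A|}} .
\]
The subsets of $S$ of size $s$ have total weight $1/s$. The mechanism $\M^*$ is as follows.
\begin{itemize}[leftmargin=*]
\item The seed is a chain of nonempty \emph{shortlists} $S_1\subseteq\dots\subseteq S_T\subseteq S_{T+1}=[n]$, drawn with probability $\prod_{t=1}^T\pi(S_t\mid S_{t+1})/H_{n,T}$. Set $S_0=S_1$.
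\item After $t<T$ questions, the next question is sold by VCG among the advertisers in $S_t$, with ties broken by label. All other bids are ignored.
\item The slot is sold by a second-price auction among $S_T$. If all of $S_T$ bids zero, the positive bidder with the lowest index gets it for free.
\end{itemize}
Given the seed, each of these auctions is deterministic and truthful.

\begin{example}[Mechanism $\M^*$ applied to Example~\ref{ex:trip}]
Here $H_{3,2}=85/36$, and $|S_1|$ equals $1$, $2$ or $3$ with probability $66/85$, $15/85$ or $4/85$. If $S_1=\{1,3\}$, advertiser $1$ faces no competition in round 2, so it bids $10$ in round 1 and wins. If $S_1=\{1,2\}$, it bids only $1$, but advertiser $3$ is ignored. Overall, the singletons give welfare $10,9,2$, the pairs give $10,10,9$, and the full set gives $2$. The expected welfare is $615/85\approx7.2$.
\end{example}

\subsection{Results}

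\begin{theorem}\label{thm:upper}
For all $n$ and $T$, $\rho(\M^*)\le H_{n,T}$.
\end{theorem}

\begin{proof}
Every set function $W$ with $W(\emptyset)=0$ satisfies
\begin{equation}\label{eq:shapley}
\sum_{\emptyset\ne A\subseteq S}\pi(A\mid S)\sum_{i\in A}\big(W(A)-W(A\setminus\{i\})\big)=W(S).
\end{equation}
This is the efficiency of the Shapley value~\cite{Shapley}. To verify it, let $\bar W_s$ be the average of $W$ over subsets of size $s$. The terms with $|A|=s$ add up to $\bar W_s-\bar W_{s-1}$, and the sum telescopes. If $W(A)$ is the largest total value of the advertisers in $A$ for a single outcome, then the inner sum in~\eqref{eq:shapley} is their total utility under VCG among $A$.

Let $h$ be a history with $t$ questions, $1\le t\le T$. Then $u(h)$ depends only on $S_t,\dots,S_T$. We claim that
\begin{equation}\label{eq:ind}
\sum_{S_t\subseteq\dots\subseteq S_T}\ \prod_{\tau=t}^T\pi(S_\tau\mid S_{\tau+1})\sum_{i\in S_t}u_i(h)\ \ge\ \OPT(h).
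\end{equation}
For $t=T$, this is~\eqref{eq:shapley} with $W(A)=\max_{i\in A}w_i$. For $t<T$, fix $S_{t+1},\dots,S_T$. The bids $R(h,\cdot)$ do not depend on $S_t$, so~\eqref{eq:shapley} gives
\[
\sum_{S_t}\pi(S_t\mid S_{t+1})\sum_{i\in S_t}u_i(h)=\max_\ell\sum_{i\in S_{t+1}}R_i(h,\ell)\ \ge\ E_{h'}\Big[\sum_{i\in S_{t+1}}u_i(h')\Big],
\]
where $h'$ is the history that follows the optimal question at $h$. Summing over the remaining shortlists and applying~\eqref{eq:ind} to $h'$ proves the claim.

In round 1, $\M^*$ selects a question that maximizes $\sum_{i\in S_1}R_i(\emptyset,\ell)$. Payments and utilities are nonnegative, so the welfare under a given seed is at least this maximum. It is therefore at least the same sum for the optimal first question. Taking the expectation over the seed and using~\eqref{eq:ind} with $t=1$, we get $\SW\ge\OPT/H_{n,T}$.
\end{proof}

\begin{remark}\label{rem:noseed}
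Without a seed, let the first auction be VCG among all advertisers, and let every later auction draw its own shortlist $A$ with probability $\pi(A\mid[n])/H_n$. By~\eqref{eq:shapley} and induction, $\sum_iu_i(h)\ge\OPT(h)/H_n^{T-t+1}$ after $t\ge1$ questions. Hence $\rho\le H_n^T$.
\end{remark}

A small perturbation removes all other equilibrium outcomes. We defer the proof to Appendix~\ref{app}.

\begin{proposition}\label{prop:poa}
For every $\varepsilon\in(0,1)$, there is a universally truthful modular mechanism with Price of Anarchy at most $(1-\varepsilon)^{-T-1}H_{n,T}$. There is also one with no seed and Price of Anarchy at most $(1-\varepsilon)^{-T-1}H_n^T$.
\end{proposition}

\section{Universally Truthful Mechanisms: A Matching Lower Bound}\label{sec:lower}

In this section we prove the following, which together with Proposition~\ref{prop:poa} gives Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
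Every universally truthful modular mechanism has $\rho(\M)\ge H_{n,T}$.
\end{theorem}

We construct a random instance that does not depend on $\M$, and use $\rho(\M)\ge E[\OPT]/E[\SW]$.

\subsection{Scripts and Decoys}

In our instances, the first $T-1$ answers only determine which follow-ups are available. An \emph{ending} is a finitely supported measure $\nu$ on $\R^n_+$ with mass $|\nu|\le1$. It gives the distribution of the effective values, and the missing mass is the probability that the user leaves. Its \emph{mean} is $m(\nu)=\int w\,d\nu$. A question for round $T$ is an ending. A question for round $t<T$ is a finite lottery over menus for round $t+1$. A \emph{script} is a menu for round 1. Note that a finite lottery over questions for one round is again a question for that round.

\begin{lemma}\label{lem:script}
A script whose endings all have mass less than one is realized by an instance. A script whose endings are probability measures with a common mean is realized by an instance with a patient user.
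\end{lemma}

\begin{proof}
In the first case, choose $w^0\ge m(\nu)$ for all endings $\nu$. Complete each $\nu$ with a leaving signal, which has probability $1-|\nu|$ and carries the vector $(w^0-m(\nu))/(1-|\nu|)$. In both cases we now have probability measures with a common mean $w^0$.

Let $v$ exceed $\|w\|_1$ for every vector $w$ in use. Take states $0,1,\dots,n$, with $\alpha_i(\theta)=\one\{\theta=i\}$ and $v_i=v$. The belief $\mu^w$ with $\mu^w(i)=w_i/v$ for $i\ge1$ has effective values $w$. Let the prior be $\mu^{w^0}$, and discard states of probability zero. In round $T$, a signal with probability $p$ and vector $w$ is sent in state $\theta$ with probability $p\,\mu^w(\theta)/\mu^{w^0}(\theta)$. These probabilities sum to one, and the posterior is $\mu^w$. All earlier signals are independent of $\theta$.
\end{proof}

For $x\in\R^n_+$, the \emph{decoy} $d(x)$ is the question that leads, through menus of size one, to the ending that puts mass $1/(2n)$ on each vector $2nx_ie_i$. Nobody pays anything after a decoy is selected. So under every seed, $d(x)$ has bid vector $x$ and welfare $\|x\|_1$. We call $d(0)$ a \emph{dummy}.

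\subsection{Results}

For an integer $t\ge0$, define
\[
P_t=\Big\{\big(E[q_i(X)\,X_i^t/t!]\big)_{i\in[n]}\ :\ q_i\ge0,\ \textstyle\sum_iq_i\le1\Big\}.
\]
These are the expected value vectors obtainable by allocating one item among bidders with values $X_i^t/t!$. The set $P_t\subseteq[0,1]^n$ is convex and downward closed in $\R^n_+$. It is compact, since the set of rules $q$ is weak-$*$ compact. For $y\ge0$,
\[
G_t(y):=\max_{x\in P_t}\ip{y}{x}=E\big[\max_iy_iX_i^t/t!\big].
\]
In particular, $G_t(\one_S)=H_{|S|,t}$ and $P_0=\{x\ge0:\|x\|_1\le1\}$.

Our first lemma says that an auction turns values of order $t$ into utilities of order $t-1$. To keep instances finite, we also treat the rounding $\hat\xi=\min\{\zeta\lceil\xi/\zeta\rceil,1/\zeta\}$, where $\zeta\in(0,1]$.

\begin{lemma}\label{lem:step}
Let $t\ge1$. In any truthful single-item auction with values $X_i^t/t!$, the vector of expected utilities lies in $P_{t-1}$. With values $\hat X_i^t/t!$, it lies in $e^\zeta P_{t-1}$.
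\end{lemma}

\begin{proof}
Fix the other values, and let $q_i(\xi)$ be the probability that $i$ wins with value $\xi^t/t!$. By~\eqref{eq:env}, its expected utility is
\[
E\int_0^{X_i}q_i(\xi)\frac{\xi^{t-1}}{(t-1)!}\,d\xi=\int_0^\infty q_i(\xi)\frac{\xi^{t-1}}{(t-1)!}e^{-\xi}\,d\xi=E\Big[q_i(X_i)\frac{X_i^{t-1}}{(t-1)!}\Big].
\]
Averaging over the other values gives the first claim. With rounding, the first integral runs up to $\hat X_i$. On that range $q_i(\xi)\le q_i(\hat\xi)$, and $\Pr[\hat X_i\ge\xi]\le e^{\zeta-\xi}$. So the expected utility is at most $e^\zeta E[q_i(\hat X_i)X_i^{t-1}/(t-1)!]$.
\end{proof}

Next, we apply this to weighted VCG over a menu that approximates $P_t$. A \emph{weight vector} is a vector $y\ge0$ with $\|y\|_1=1$. We write $y^{-i}$ for $y$ with its $i$-th coordinate set to zero.

\begin{lemma}\label{lem:stable}
For every $t\ge1$ and $\varepsilon>0$ there is $\delta\in(0,1]$ with the following property. Let $y$ be a weight vector, let $x$ be within $\delta$ of $P_t$, and let $0\le u\le x$. If
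\[
\ip{y}{x}\ge G_t(y)-2\delta\qquad\text{and}\qquad y_iu_i\le G_t(y)-G_t(y^{-i})+3\delta\quad\text{for all }i,
\]
then $u$ is within $\varepsilon$ of $P_{t-1}$.
\end{lemma}

\begin{proof}
Suppose not, and take a convergent sequence of counterexamples with $\delta\to0$. The limit $(y,x,u)$ satisfies the hypotheses with $\delta=0$, and $u\notin P_{t-1}$.

The point $x$ maximizes $\ip{y}{\cdot}$ over $P_t$. A rule $q$ that attains this maximum almost never allocates to a bidder of weight zero. Hence $u_i=x_i=0$ whenever $y_i=0$. Now consider the second-price auction on the weighted values $y_iX_i^t/t!$, among the bidders of positive weight. Bidder $i$ has expected utility $(G_t(y)-G_t(y^{-i}))/y_i$, which is at least $u_i$. By Lemma~\ref{lem:step} and downward closure, $u\in P_{t-1}$, a contradiction.
\end{proof}

To handle arbitrary auctions we use Roberts' theorem. The theorem is usually stated for real-valued bids; we derive the version for nonnegative bids in Appendix~\ref{app}.

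\begin{lemma}[Roberts~\cite{Roberts}]\label{lem:roberts}
Consider a deterministic truthful question auction that can select at least three different labels. There are a weight vector $y$ and constants $c_\ell\in\R\cup\{-\infty\}$, not all infinite, such that the auction always selects a label that maximizes the score $\sum_iy_ib_{i,\ell}+c_\ell$.
\end{lemma}

The constants are an obstacle, since an auction can lower its prices by disregarding most of the menu. We overcome this by hiding the real questions among dummies, at a density that the auction does not know.

A \emph{labeling} assigns to each of $k$ labels either a dummy or one of $r$ \emph{types}. Given vectors $x^1,\dots,x^r\in[0,2]^n$, give each label of type $j$ the bid vector $x^j$ and each dummy the bid vector $0$, and let $F(y)=\max_j\ip{y}{x^j}$. The labeling is \emph{$\delta$-good} for a deterministic auction if the following holds for every choice of $x^1,\dots,x^r$. Either a dummy is selected, or there is a weight vector $y$ such that the selected bid vector $x$ and the utility vector $u$ satisfy
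\begin{equation}\label{eq:good}
\ip{y}{x}\ge F(y)-\delta\qquad\text{and}\qquad y_iu_i\le F(y)-F(y^{-i})+\delta\quad\text{for all }i .
\end{equation}

\begin{lemma}\label{lem:label}
For all $r$ and $\delta,\eta>0$, there are $k$ and a random labeling of $k$ labels such that, for every deterministic truthful auction, the labeling is $\delta$-good with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Let $D$ and $J$ be large integers, and let $k=D^{2J+1}$. Draw $j$ uniformly from $[J]$. Each label independently gets a uniformly random type with probability $D^{-2j}$, and is a dummy otherwise.

If the auction can select at most two labels, they are dummies with probability at least $1-2/D^2$. Otherwise apply Lemma~\ref{lem:roberts}, and order the labels so that $c_1\ge c_2\ge\cdots$. Let $\gamma_j$ be the constant of label number $D^{2j-1}$. With probability at least $1-1/D-re^{-D/r}$, the first $D^{2j-1}$ labels are dummies and every type appears among the first $D^{2j+1}$ labels. In this event, every label with a type has constant at most $\gamma_j$, and every type has a label with constant at least $\gamma_{j+1}$.

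The sequence $\gamma_j$ is nonincreasing and at most $c_1$. So at most $2/\delta+1$ values of $j$ satisfy both $\gamma_j\ge c_1-2$ and $\gamma_{j+1}<\gamma_j-\delta$. Excluding them costs probability at most $(2/\delta+1)/J$. Two cases remain.

If $\gamma_j<c_1-2$, every label with a type has score less than $c_1$, so a dummy is selected.

Otherwise $\gamma_j$ is finite and $\gamma_{j+1}\ge\gamma_j-\delta$. Let $\Phi$ be the largest score, and let $\Phi_{-i}$ be the largest score when the bids of $i$ are replaced by zero. If the selected label is not a dummy, then
\[
F(y)+\gamma_j-\delta\ \le\ \Phi\ \le\ \ip{y}{x}+\gamma_j\ \le\ F(y)+\gamma_j,
\qquad \Phi_{-i}\ \ge\ F(y^{-i})+\gamma_j-\delta .
\]
Scale the bids of $i$ by $s\in[0,1]$. The largest score is convex in $s$, and $y_ib_{i,\ell(s)}$ is a subgradient, where $\ell(s)$ is the selected label. Comparing with~\eqref{eq:env} gives $y_iu_i=\Phi-\Phi_{-i}$, and~\eqref{eq:good} follows.
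\end{proof}

We are now ready to prove the lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\varepsilon=\varepsilon_0\le1/(3n)$. For $t=1,\dots,T-1$, let $\varepsilon_t$ be the $\delta$ that Lemma~\ref{lem:stable} gives for $t$ and $\varepsilon_{t-1}/2$. Choose $\eta$ with $4\sqrt\eta\le\min_t\varepsilon_t$. By dominated convergence, we can choose $\zeta$ with $e^\zeta-1\le\varepsilon_{T-1}$ and $E[\max_i\hat X_i^T]/T!\ge H_{n,T}-\varepsilon$.

\paragraph{The script.}
Each round has one main menu, which contains a \emph{continuing question}.
\begin{itemize}[leftmargin=*]
\item In round $T$, the continuing question is the ending that has values $2\hat X_i^T/T!$ with probability $1/2$. In an earlier round, it leads to the main menu of the next round.
\item In round $t+1$, for $1\le t\le T-1$, the types are the continuing question and the decoys $d(x)$ for $x$ in a finite $\varepsilon_t$-net of $P_t$.
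\item In round 1, the types are the continuing question and the $n$ decoys $d((1+3n\varepsilon)e_i)$.
\item For $0\le t\le T-1$, the main menu of round $t+1$ is labeled at random as in Lemma~\ref{lem:label}, with parameters $\varepsilon_t$ and $\eta$.
\end{itemize}
By the proof of Lemma~\ref{lem:label}, we may also assume that each main menu contains all of its types with probability at least $1-\eta$. When they all do, one can ask the continuing question in every round. Hence $E[\OPT]\ge(1-T\eta)(H_{n,T}-\varepsilon)$.

Fix a seed. By Markov's inequality, with probability at least $1-T\sqrt\eta$ over the labelings, the labeling of every round is good with probability at least $1-\sqrt\eta$ over that round's coins. Assume that this happens.

\paragraph{Rounds $T$ down to $2$.}
We claim that the bid vector of the continuing question of round $t+1$ is within $\varepsilon_t$ of $P_t$. For $t=T-1$, this is Lemma~\ref{lem:step}, since the factors $2$ and $1/2$ cancel.

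Suppose that the claim holds for some $t\ge1$. Then the types of round $t+1$ satisfy $|F(y')-G_t(y')|\le\varepsilon_t$ for all $y'\ge0$ with $\|y'\|_1\le1$. Consider coins for which the labeling is good. If a dummy is selected, the utility vector is $0\in P_{t-1}$. Otherwise,~\eqref{eq:good} implies the hypotheses of Lemma~\ref{lem:stable}, so the utility vector is within $\varepsilon_{t-1}/2$ of $P_{t-1}$. For all other coins it lies in $[0,2]^n$. Since $P_{t-1}$ is convex, the expected utility vector is within $\varepsilon_{t-1}/2+2\sqrt\eta\le\varepsilon_{t-1}$ of $P_{t-1}$. This is the bid vector of the continuing question of round $t$, which proves the claim.

\paragraph{Round 1.}
The continuing question has a bid vector $g$ within $\varepsilon$ of $P_0$. For every weight vector $y$,
\[
\ip{y}{g}\le\|y\|_\infty+\varepsilon,\qquad F(y)\ge(1+3n\varepsilon)\|y\|_\infty\ge\|y\|_\infty+3\varepsilon .
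\]
So by~\eqref{eq:good}, the continuing question is not selected when the labeling is good. The welfare is then at most $1+3n\varepsilon$. In all other cases it is at most $C=\max\{2n,\ nE[(X_1+1)^T]/T!\}$. Therefore $E[\SW]\le1+3n\varepsilon+(T+1)\sqrt\eta\,C$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\section{Robustness of the Lower Bound}\label{sec:robust}

The construction above uses universal truthfulness, a user who may leave, and very large menus. It is natural to ask whether the losses stop compounding once one of these is removed. The next three theorems show that they do not. Their proofs are in Appendix~\ref{app}.

The first theorem covers all auctions that are truthful in expectation. Roberts' theorem does not apply to these, so we use a different construction. It multiplies the values by fresh exponential factors in every round, and plants the valuable question among random decoys.

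\begin{theorem}[Truthfulness in expectation]\label{thm:tie}
Let $X_{i,t}$ be independent exponential variables with mean one. Every truthful modular mechanism satisfies
\[
\rho(\M)\ \ge\ E\Big[\max_{i\le n}\prod_{t=1}^TX_{i,t}\Big]\ \ge\ \Big(1-\frac1e\Big)\Big(\frac{\ln n}{T}\Big)^T .
\]
If $T\ge2.4\ln n$, then $\rho(\M)\ge(1-o(1))n$ as $n\to\infty$.
\end{theorem}

With a patient user, every question must leave the expected conversion rates unchanged, so decoys are not available. We show that ties among advertisers can simulate a user who leaves, whatever the ad auction does with these ties.

\begin{theorem}[Patient users]\label{thm:patient}
There is an absolute constant $c>0$ such that the following holds for all large $n$. Let $\M$ be a truthful modular mechanism whose ad auction does not depend on the seed. If $T\le(\ln n)/3$, some instance with a patient user has
\[
\OPT/\SW\ \ge\ c\Big(\frac{\ln n}{3T}\Big)^T .
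\]
If $T\ge(\ln n)/(3e)$, some instance with a patient user has $\OPT/\SW\ge c\,n^{1/(3e)}$.
\end{theorem}

By Proposition~\ref{prop:poa}, both theorems are tight up to a constant factor for fixed $T$.

\begin{theorem}[Small menus]\label{thm:small}
Fix $T$, and let $n$ be large. For every universally truthful modular mechanism, there is an instance, with a user who may leave and at most $n^2$ questions per menu, on which $\OPT/\SW\ge(\ln n)^T/(\ln\ln n)^{O(1)}$. The implied constant depends only on $T$.
\end{theorem}

\section{Conclusion}

We determined the best worst-case welfare of universally truthful modular mechanisms, for every number of advertisers and rounds. With one question, a redesign of the auctions brings the loss down to $H_n$. Each further round adds a logarithmic factor, until after about $\ln n$ rounds the guarantee is that of a random dictator. The case for end-to-end design made in~\cite{BPW} thus becomes stronger as conversations get longer.

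Several questions remain open. For auctions that are truthful in expectation and fixed $T$, our bounds differ by a constant factor. We do not know the exact ratio for patient users or for menus of bounded size. Finally, our lower bounds do not cover non-truthful auctions, subsidies, or auctions that know the conversion rates or remember earlier bids. It would be useful to know how little information must pass between rounds to recover a constant fraction of the optimal welfare.

\begin{thebibliography}{99}
\bibitem{Ezra} T. Ezra. Paper on consumer surplus maximization, cited here through~\cite{GLT}, where it is reference 21.
\end{thebibliography}

\newpage
\appendix

\section{Missing proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:poa}]
Start from $\M^*$, or from the mechanism of Remark~\ref{rem:noseed}. With probability $\varepsilon$, using fresh coins, each auction is replaced as follows. A question auction becomes VCG among all advertisers, with independent standard Gumbel constants added to the scores; this is the exponential mechanism of~\cite{HK}. The ad auction becomes a weighted second-price auction with independent exponential weights. Utilities in these auctions are nonnegative. So the proofs of Theorem~\ref{thm:upper} and Remark~\ref{rem:noseed} lose at most a factor $1-\varepsilon$ in each of the $T+1$ auctions.

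It remains to show that every Nash equilibrium has the welfare of the truthful one. Under all bids, every possible history is reached with positive probability. We argue by backward induction.

In the ad auction, truthful bidding is weakly dominant. It is strictly better than bidding zero for an advertiser with a positive value. It is strictly better than any other bid when some rival bid is positive, since the price of winning then has full support. So almost surely, either all bids are truthful, or there is one positive bidder and all of its rivals have value zero. In both cases the utilities and the welfare are those of truthful bidding.

At an earlier history, the values are therefore $R(h,\cdot)$. The Gumbel auction selects $\ell$ with probability $\lambda_\ell\propto\exp(\sum_jb_{j,\ell})$. Up to a term that $i$ cannot affect, its utility there is
\[
\sum_\ell\lambda_\ell\Big(R_i(h,\ell)+\sum_{j\ne i}b_{j,\ell}-\ln\lambda_\ell\Big).
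\]
This is strictly concave in $\lambda$, and is maximized exactly when $b_{i,\ell}-R_i(h,\ell)$ does not depend on $\ell$. So in equilibrium all bids have this form. Adding a constant to an advertiser's bids changes neither the selection nor the payments in any of our question auctions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:roberts}]
Roberts' theorem states the following. If $A$ is finite with $|A|\ge3$, and a rule from $\R^{n\times A}$ onto $A$ is implementable in dominant strategies, then it maximizes $\sum_iy_ib_{i,\ell}+c_\ell$ for some weight vector $y$ and real constants $c_\ell$.

Let $f$ be our selection rule, and let $A$ be its range. For $b\in\R^{n\times A}$ and a large integer $m$, let $b^{(m)}$ be $b+m$ on $A$ and zero on the other labels. Let $f'(b)$ be the limit of $f(b^{(m)})$ along a fixed nonprincipal ultrafilter. Each cyclic monotonicity inequality involves finitely many bids and is unchanged by a common shift. So $f'$ inherits these inequalities from $f$, and is implementable by Rochet's theorem~\cite{Rochet}.

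Suppose that $f(b)=\ell$. Let $b'$ be the restriction of $b$ to $A$, with $\eta>0$ added to every bid on $\ell$. From $b$ to $b'^{(m)}$, each advertiser's bid on $\ell$ grows strictly more than its other bids. Changing one advertiser at a time, truthfulness implies that $\ell$ remains selected. Hence $f'(b')=\ell$, and $f'$ is onto $A$. Apply Roberts' theorem to $f'$, let $\eta\to0$, and set $c_\ell=-\infty$ outside $A$.
\end{proof}

Theorems~\ref{thm:tie} and~\ref{thm:patient} both rely on the next lemma.

\begin{lemma}\label{lem:plant}
Let $n=Nm$, $B\ge1$ and $\varepsilon\in(0,1)$. There is a random script, all of whose endings have mass $1/2$ and mean in $[0,2B^T]^n$, such that
\[
E[\OPT]\ge(1-\varepsilon)\,N\,E\Big[\max_{i\le m}\prod_{t=1}^T\min\{X_{i,t},B\}\Big],
\]
while $E[\SW]\le(1+\varepsilon)N$ for every truthful modular mechanism.
\end{lemma}

\begin{proof}
Products and quotients of vectors are coordinatewise. Split the advertisers into $N$ groups of size $m$, and let $K$ be the set of $a\ge0$ whose sum over each group is at most one. Let $Y_i=\min\{X_i,B\}$. For independent copies $Y^1,Y^2,\dots$ of $Y$, define
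\[
V_j(z)=\sum_{\text{groups }S}E\big[\max_{i\in S}z_iY^1_i\cdots Y^j_i\big],\qquad\text{so that}\qquad V_{j+1}(z)=E[V_j(zY)].
\]
Suppose that, in a truthful auction, the values of each advertiser $i$ are $z_iY_i$ times a fixed nonnegative vector. Let $\bar a_i(Y)$ be the expectation of that vector at the selected outcome. By~\eqref{eq:env},
\begin{equation}\label{eq:burn}
E[u_i/z_i]=E\int_0^B\bar a_i(s,Y_{-i})\,e^{-s}\,ds\ \le\ E[\bar a_i(Y)].
\end{equation}

We claim that for all $j\in[T]$, $\varepsilon\in(0,1)$ and $z\in(0,\infty)^n$, there is a random question for round $T+1-j$ such that:
\begin{enumerate}[label=(\roman*)]
\item its expected optimal welfare is at least $(1-\varepsilon)V_j(z)$;
\item for every mechanism and seed, its bid vector $R$ satisfies $R/z\in(1+\varepsilon)K$ with probability at least $1-\varepsilon$;
\item its endings have mass $1/2$ and mean at most $2B^jz$, so that $R\le2B^jz$ always.
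\end{enumerate}

\paragraph{Base case.}
Draw $D$ independent copies of $Y$. For each copy and each group $S$, put mass $1/(2ND)$ on the vector $2NzY\one_S$. Properties (i) and (iii) are immediate. The vector $R/z$ is an average of $D$ independent vectors in $[0,B]^n$, whose mean lies in $K$ by~\eqref{eq:burn}. Chebyshev's inequality gives (ii) for large $D$.

\paragraph{Planting.}
Assume the claim for $j$. Fix a small $\delta$, and let $K'=(1+\delta)K$, $\beta=((1+\delta)/\delta)^n$ and $k\ge\beta/\delta^2$. A \emph{planted menu at $z'$} has $k$ questions. One of them, at a uniformly random label, is planted. With probability $1-\delta$ it acts as the question that the claim gives for $(j,\delta,z')$, and with probability $\delta$ it acts as $d(z'\xi)$. Here $\xi$ is drawn uniformly from $K$ when the menu is built. The other questions are decoys $d(z'a)$, with $a$ drawn independently and uniformly from $K'$. Write the $k$ bid vectors as $z'a^1,\dots,z'a^k$.

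Fix a seed. Condition on the question from the claim, and suppose that it satisfies (ii). The planted vector $(1-\delta)R/z'+\delta\xi$ then lies in $K'$, and has a density $\phi\le\beta$ relative to the uniform distribution on $K'$. So $(a^1,\dots,a^k)$ has density $\frac1k\sum_\ell\phi(a^\ell)$ relative to $k$ independent uniform points. This density has mean one and variance at most $\beta/k\le\delta^2$. Removing the conditioning, $(a^1,\dots,a^k)$ is within total variation distance $2\delta$ of $k$ independent uniform points.

Similarly, under the same conditioning, a selection rule $\lambda$ picks the planted question with probability $\frac1k E[\sum_\ell\phi(a^\ell)\lambda_\ell]\le\beta/k\le\delta$, where the expectation is over uniform points. Without the conditioning, this probability is at most $2\delta$.

\paragraph{Inductive step.}
The question for $j+1$ is the uniform lottery over $D$ independent menus, each a planted menu at $zY$ for a fresh copy of $Y$. Property (iii) holds, and (i) holds with the factor $(1-\delta)^2$.

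For (ii), consider one of these menus. The tuple $(Y,a^1,\dots,a^k)$ is within total variation distance $2\delta$ of a tuple in which the $a^\ell$ lie in $K'$ and are independent of $Y$. For the latter tuple,~\eqref{eq:burn} applies conditionally on the $a^\ell$. It gives $E[u/z]\in K'$, because $\bar a(Y)$ is a convex combination of the $a^\ell$. For both tuples, $0\le u/z\le2B^{j+1}$. So the true expectation of $u/z$ is within $4\delta B^{j+1}$ of $K'$. For small $\delta$ and large $D$, Chebyshev's inequality gives (ii).

\paragraph{Round 1.}
The script is a planted menu at $(1,\dots,1)$, built from the claim for $j=T$. Then $E[\OPT]\ge(1-\delta)^2V_T(1,\dots,1)$. Each decoy has welfare at most $(1+\delta)N$, and the planted question has welfare at most $2nB^T$. So $E[\SW]\le(1+\delta)N+4\delta nB^T$, and a small $\delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tie}]
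The first inequality follows from Lemmas~\ref{lem:script} and~\ref{lem:plant}, with $N=1$, $\varepsilon\to0$ and $B\to\infty$. For the second, each $i$ has $X_{i,t}\ge(\ln n)/T$ for all $t$ with probability $1/n$. So some $i$ does with probability at least $1-1/e$.

For the last claim, let $Z_i=\prod_tX_{i,t}$. Then $E[\max_iZ_i]=n\Pr[\tilde Z>\max_{i\ge2}Z_i]$, where $\tilde Z$ is an independent product of $T$ variables with density $xe^{-x}$. The logarithm of each factor has mean $1-\gamma>0.422$, where $\gamma$ is Euler's constant. If $T\ge2.4\ln n$, the law of large numbers gives $\tilde Z>n^{1.01}$ with probability $1-o(1)$. By Markov's inequality, $\sum_{i\ge2}Z_i\le n^{1.01}$ with probability $1-o(1)$.
\end{proof}

The next lemma lets us adjust the mean of an ending by a variable amount, while adding only a fixed vector to its bids.

\begin{lemma}\label{lem:pool}
Fix $\Delta>0$ and a truthful ad auction with no reserve, and let $u(w)$ be its utility vector at values $w$. There are a set $S$ of at least $n-3$ advertisers and vectors $w^0,f\in\R^n_+$ with the following property. For every $x$ supported on $S$ with $\|x\|_2\le\Delta$, there is a measure $\mu_x$ on $\{0,1\}^n$ with mass at most $112\Delta$, mean $w^0-x$, and $\int u\,d\mu_x=f$.
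\end{lemma}

\begin{proof}
Let $r(A)=\one_A-u(\one_A)$. Both $r(A)$ and $u(\one_A)$ are nonnegative and supported on $A$, and $\|u(\one_A)\|_1\le1$. Also $u(e_i)=e_i$.

\paragraph{Unit vectors.}
Every pair $\{i,j\}$ has a member whose coordinate in $r(\{i,j\})$ is at least $1/2$. Call one such member the loser of the pair, and let $S$ be the set of advertisers who lose at least twice. Any four advertisers form six pairs, so one of them is in $S$. Hence $|S|\ge n-3$.

Let $j$ lose to $i$ and to $i'$, and write
\[
r(\{i,j\})=ae_i+a'e_j,\qquad r(\{i',j\})=be_{i'}+b'e_j,\qquad r(\{i,i'\})=ce_i+c'e_{i'} .
\]
Here $a',b'\ge1/2$, and by symmetry we may assume $c'\ge1/2$. If $ab=0$, then $e_j$ is a multiple of one of the first two vectors, with coefficient at most $2$. Otherwise,
\[
bc\cdot r(\{i,j\})+ac'\cdot r(\{i',j\})-ab\cdot r(\{i,i'\})=(a'bc+b'ac')\,e_j ,
\]
where $ab\le2ac'$ and $a'bc+b'ac'\ge(bc+ac')/2$. In both cases, $e_j$ is a linear combination of the vectors $r(A)$ whose coefficients have absolute sum at most $6$.

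\paragraph{The ball.}
Let $A$ be a uniformly random subset of $S$. For $z\in\R^S$, the difference $\ip{z}{\one_A}-\ip{z}{\one_{S\setminus A}}$ is a sum with random signs. Khintchine's inequality gives $2E|\ip{z}{\one_A}|\ge\|z\|_2/\sqrt3$. So the compact convex set $\{E[\psi(A)\one_A]:|\psi|\le4\Delta\}$ has support function at least $\Delta\|z\|_2$, and therefore contains $x$. For a suitable $\psi$,
\[
x=E[\psi(A)\,r(A)]+\sum_{j\in S}E[\psi(A)\,u_j(\one_A)]\,e_j .
\]
The coefficient of $e_j$ is at most $4\Delta E[u_j(\one_A)]$ in absolute value, and these bounds add up to at most $4\Delta$. Expanding each $e_j$ as above gives $x=\sum_{A\subseteq[n]}\kappa_x(A)r(A)$. Here $|\kappa_x(A)|\le\bar\kappa(A)$, where $\bar\kappa$ does not depend on $x$ and $\sum_A\bar\kappa(A)\le28\Delta$.

\paragraph{The measure.}
Put mass $\bar\kappa(A)-\kappa_x(A)\in[0,2\bar\kappa(A)]$ on each $\one_A$. The resulting utility vector is at most $f:=2\sum_A\bar\kappa(A)u(\one_A)$. Add mass on the unit vectors until it equals $f$. This does not change $\int(w-u(w))\,d\mu_x=\sum_A\bar\kappa(A)r(A)-x$. So the mean is $w^0-x$, with $w^0=f+\sum_A\bar\kappa(A)r(A)$. The total mass is at most $56\Delta+\|f\|_1\le112\Delta$.
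\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:patient}]
Let $T\le(\ln n)/3$. Set $B=(\ln n)/(3T)$, $m=\lceil n^{1/3}\rceil$, $N=\lfloor(n-3)/m\rfloor$ and $\Delta=2B^T\sqrt n$. Since $B^T\le n^{1/(3e)}$, we have $\Delta=o(N)$. Apply Lemma~\ref{lem:pool}, call $Nm$ of the advertisers in $S$ \emph{active}, and let $\omega=1/(1+112\Delta)$.

Define a mechanism $\M'$ for the active advertisers. Its ad auction is that of $\M$, with all other bids set to zero. On bids $b$, extended by zero to the other advertisers, each of its question auctions runs that of $\M$ on the bids $\omega(b_{i,\ell}+f_i)$ and divides the payments by $\omega$. Some question is always selected, and constant bids pay nothing. So $\M'$ is a truthful modular mechanism.

Draw the script of Lemma~\ref{lem:plant} for the active advertisers, with $\varepsilon=1/2$. Replace each ending $\nu$ by $\omega(\nu+\mu_{m(\nu)})$, and put the remaining probability on the zero vector. All endings now have mean $\omega w^0$, so the new script is realized with a patient user.

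By backward induction, a question with bid vector $R$ under $\M'$ in the old script has bid vector $\omega(R+f)$ under $\M$ in the new one. The two mechanisms therefore select questions with the same probabilities. In the new script, the optimum is at least $\omega$ times the old optimum. The welfare is at most $\omega$ times the old welfare, plus $112\Delta\omega$. So some instance with a patient user has ratio at least
\[
\frac{N/2}{3N/2+112\Delta}\ E\Big[\max_{i\le m}\prod_{t=1}^T\min\{X_{i,t},B\}\Big].
\]
Each product equals $B^T$ with probability $e^{-BT}\ge1/m$. So the expectation is at least $(1-1/e)B^T$, which proves the first claim.

For the second claim, let $T'=\lfloor(\ln n)/(3e)\rfloor$. Use menus of size one in the first $T-T'$ rounds, and apply the first claim to the remaining $T'$ rounds. The ratio is at least a constant times $e^{T'}\ge n^{1/(3e)}/e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
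Let $L=\ln\ln n$. Implied constants may depend on $T$. Call $g\in\R^n_+$ \emph{$(t,A)$-spread} if $\sum_{i\in S}g_i\le A(1+\ln|S|)^t$ for every nonempty $S$. The continuing question of round $T$ is the ending from the proof of Theorem~\ref{thm:lower}. Choose $\zeta$ so that $e^\zeta\le2$ and the optimal welfare of this ending is at least $H_{n,T}/2$. By Lemma~\ref{lem:step}, its bid vector is $(T-1,2)$-spread.

Fix a seed, and suppose that the continuing question of round $t+1$ has a $(t,A)$-spread bid vector $g$. Let $A'=AL^{t+2}$ and $Z_i=A'(1+X_i)^t$. A \emph{random menu} for this round consists of the continuing question and $n-1$ copies of each decoy $d(Z_ie_i)$, in uniformly random order. It has at most $n^2$ questions.

\paragraph{The continuing question is rarely selected.}
We claim that a deterministic truthful auction selects it with probability at most $p=1/n+e^{1-\sqrt{\ln n}}$, even if any one $X_i$ is replaced by zero. This is clear if the auction can select at most two labels.

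Otherwise apply Lemma~\ref{lem:roberts}, and order the advertisers so that $y_1\ge\dots\ge y_n$. Let $s$ maximize $y_s(1+\ln s)^t$, and let $\Lambda>0$ be the maximum. Split $[n]$ into $O(L)$ intervals, on each of which $1+\ln i$ varies by a factor of at most two. Each interval contributes at most $2^tA\Lambda$ to $\ip{y}{g}$, so $\ip{y}{g}=O(LA\Lambda)$.

If $s\le\ln n$, then $y_sZ_s\ge A'\Lambda/(1+L)^t$. If $s>\ln n$, then except with probability $(1-s^{-1/2})^{s-1}\le e^{1-\sqrt{\ln n}}$, some $i\le s$ has $X_i\ge\frac12\ln s$, and so $y_iZ_i\ge2^{-t}A'\Lambda$. In both cases, for large $n$, some $i$ has $y_iZ_i>\ip{y}{g}$. The continuing question can then be selected only if its constant exceeds those of all $n-1$ copies of $d(Z_ie_i)$. Over the random order, this has probability at most $1/n$.

\paragraph{Utilities.}
Let $t\ge1$, and let $q_i$ indicate that a copy of $d(Z_ie_i)$ is selected. Then $q_i$ is nondecreasing in $X_i$. With $X_i$ replaced by zero, the expected utility of $i$ is therefore at most $pg_i+A'E[q_i]$. By~\eqref{eq:env}, as in Lemma~\ref{lem:step},
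\[
E[u_i]\le pg_i+(1+t)A'\,E\big[q_i(1+X_i)^{t-1}\big].
\]
We have $p\|g\|_1=o(A)$, and $E[\max_{i\in S}(1+X_i)^{t-1}]=O((1+\ln|S|)^{t-1})$ by Proposition~\ref{prop:H}. So $E[u]$ is $(t-1,O(A'))$-spread. The same holds after averaging over the auction's coins.

Let the continuing question of round $t$ be the uniform lottery over many independent random menus, all with the same continuing question. Since $0\le u_i\le Z_i+A$, Chebyshev's inequality shows that its bid vector is $(t-1,O(A'))$-spread with probability at least $1-1/n$. Neither the number of menus nor the constants depend on the seed.

\paragraph{Round 1.}
Iterating, we reach $t=0$ with $A'=L^{O(1)}$. The script is a single random menu for round 1. With probability at least $1-p-T/n$, the mechanism selects a decoy, which has welfare $A'$. The welfare after the continuing question is at most that of the last ending, plus the sum over rounds of the average of $\max_iZ_i$ over that round's menus. This bound has second moment $(\ln n)^{O(1)}$. By the Cauchy--Schwarz inequality, $E[\SW]\le A'+o(1)$. On the other hand, $\OPT\ge H_{n,T}/2=\Omega((\ln n)^T)$.
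\end{proof}

\end{document}
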